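# Rounds of Cuts Needed to Reach the Facets of the *all_different* Predicate from Its Ordering Formulation

Claude

*Autonomous unpublished manuscript*

The *all_different* predicate on $n$ variables with values $0,\dots,k-1$ can be modeled with big-M constraints and one 0-1 ordering variable for each pair. We determine how quickly general-purpose cuts lead from this model to the known facets. Let $k\ge n$, and consider the lower bound on the sum of $h\ge2$ variables. Each of the first $h-1$ rounds of Chvátal cuts, or of split cuts, closes exactly the fraction $1/(h-1)$ of the gap. The Sherali–Adams hierarchy is no faster, and cuts using $q$ integer forms at once are at most $2q$ times faster. In contrast, level $t$ of the Lasserre hierarchy leaves the fraction $\exp(-\Theta(t^2/h))$, for $1\le t\le h/8$. For $n>k\ge2$ we find the exact number of rounds of Chvátal or split cuts that proves infeasibility, and the Lasserre level up to a constant factor.

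(*all_different Predicate; Chvátal Rank; Split Cuts; Lasserre Hierarchy; Disjunctive Scheduling*)

## 1. Introduction

Williams and Yan (2001) compare two integer programming models of the requirement that $x_i\in\{0,\dots,k-1\}$, $i\in N=\{1,\dots,n\}$, be distinct. One uses assignment variables, and its relaxation projects onto the convex hull. The other, their Formulation 1, has a number of variables and constraints independent of $k$. With $\delta_{ij}=1$ meaning $x_i>x_j$, its relaxation $P$ is

$$0\le x_i\le k-1,\qquad \delta_{ij}\ge0,\qquad \delta_{ij}+\delta_{ji}=1,\tag{1}$$

$$s_{ij}:=x_i-x_j-1+k\delta_{ji}\ge0,\qquad i\ne j.\tag{2}$$

We call this the *ordering formulation*. Williams and Yan observe that $P$ is weak, as do Burke et al. (2010) in graph colouring. For $k>n$ they identify the facets of the hull in the $x$ variables as

$$\frac{h(h-1)}2\le x(S)\le\frac{h(2k-h-1)}2,\qquad S\subseteq N,\quad h=|S|\ge1,\tag{3}$$

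where $x(S)=\sum_{i\in S}x_i$.

A solver tightens a model before it starts to branch. It is therefore natural to ask how much of (3) is recovered from (1)–(2) by a given number of rounds of cuts. We know of no earlier answer.

The ordering formulation is the unit-length case of the scheduling model of Manne (1960). Valid inequalities for that model, including the weighted form of (3) and inequalities (6) below, are well known (Balas 1985, Dyer and Wolsey 1990, Applegate and Cook 1991, Queyranne 1993). Our concern is their rank. The closest work on rank treats the related periodic timetabling model. Liebchen and Swarat (2008) give a two-event instance of large Chvátal rank and study the second closure, and Lindner and Masing (2023) describe the first split closure. We determine the bound given by every closure.

Our lower bounds protect fractional points by neighbouring points, a method due to Chvátal et al. (1989). It was applied to split cuts by Cornuéjols and Li (2002), and to lattice cuts for parity systems by Dash and Dubey (2021). The new ingredients are a family of half-integral schedules and a reduction that removes one variable per round, which give matching bounds.

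For semidefinite relaxations the closest result is that of Potechin (2020). He bounds the degree needed to prove that a finite order has a least element between $n^{1/2-\varepsilon}$ and $O(\sqrt n\log n)$. We adapt his symmetrization argument. The polynomial estimates follow ideas of Buhrman et al. (1999) on small-error quantum search. Kurpisz et al. (2015) give Lasserre lower bounds for a different scheduling model.

Section 2 gives examples, and Section 3 defines the methods compared. Linear methods are analyzed in Section 4 and the Lasserre hierarchy in Section 5.

## 2. Examples of Use of the Ordering Formulation

### 2.1. Cryptograms

In SEND + MORE = MONEY we have $n=8$ and $k=10$, so the eight digits sum to at least 28. By Theorem 1, $t\le7$ rounds of split cuts on the predicate alone give the bound $4t$, even if every possible cut is added in every round.

### 2.2. An Overloaded Timetable

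Suppose that $n$ lessons must occupy different periods among $k$, where $n>k\ge2$. The relaxation of the assignment model is already empty. The ordering formulation needs exactly $k-1$ rounds, however large $n$ is (Theorem 2). The Lasserre level needed is $\Theta(\sqrt{k\log k})$ for $n=k+1$ and $\Theta(\sqrt k)$ for $n\ge2k$ (Theorem 6).

### 2.3. One-Machine Scheduling

Jobs with positive integer lengths $p_i$ must run without overlap in $[0,k]$. We keep the constraints on $\delta$ and replace the others by

$$0\le x_i\le k-p_i,\qquad s_{ij}:=x_i-x_j-p_j+k\delta_{ji}\ge0.\tag{4}$$

Unit lengths give (1)–(2). Theorem 2 shows that $t$ rounds of split cuts detect precisely the overloads caused by at most $t+2$ jobs. We refer to the elements of $N$ as jobs throughout.

## 3. Different Ways of Tightening the Formulation

An *integer form* is an affine function of $(x,\delta)$ with integer coefficients. Let $Q$ be a polytope.

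- The *Chvátal closure* adds $f\ge\lceil\beta\rceil$ whenever $f$ is an integer form and $f\ge\beta$ holds on $Q$.
- The *split closure* (Cook et al. 1990) is the intersection, over integer forms $f$, of $\operatorname{conv}\{z\in Q: f(z)\le0\text{ or }f(z)\ge1\}$. It lies in the Chvátal closure.
- The *$q$-lattice closure* (Dash et al. 2020) is the intersection, over integer forms $f_1,\dots,f_q$, of $\operatorname{conv}\{z\in Q:f_1(z),\dots,f_q(z)\in\mathbb Z\}$. It satisfies every cut that follows from the integrality of $q$ forms.

A *round* is one application of a closure.

In the next two hierarchies $x$ is continuous. Both use linear functionals $\tilde E$ on polynomials in $(x,\delta)$ of degree at most $2t+1$. These satisfy $\tilde E[1]=1$ and vanish on multiples of $\delta_{ij}+\delta_{ji}-1$ and $\delta_{ij}^2-\delta_{ij}$. Let $s$ range over the slacks of the inequalities in (1)–(2).

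- Level $t$ of Sherali and Adams (1994) requires $\tilde E[\mu s]\ge0$ for each product $\mu$ of at most $t$ of the $\delta_{ij}$.
- Level $t$ of Lasserre (2001) requires $\tilde E[G^2]\ge0$ and $\tilde E[G^2s]\ge0$ for each polynomial $G$ of degree at most $t$.

The relaxation consists of the points $(\tilde E[x],\tilde E[\delta])$.

The reflection $x_i\mapsto k-1-x_i$, $\delta_{ij}\mapsto\delta_{ji}$ preserves (1)–(2) and exchanges the two sides of (3). It therefore suffices to study the left side.

The symbol $E$ denotes expectation over a uniformly random order of $S$. In such an order, $\rho_i\in\{1,\dots,h\}$ is the position of $i$, and $\delta_{ij}=1$ when $\rho_i>\rho_j$.

## 4. Linear Cuts for the "*all_different*" Predicate

**EXAMPLE 1.** Let $n=k=3$, and let $z$ have all coordinates $1/2$. It is the midpoint of two points of $P$ with $x=(0,1,\frac12)$ and $x=(1,0,\frac12)$, in which only the order of jobs 1 and 2 is decided. It is also the midpoint of two points with $x=(0,1,1)$ and $x=(1,0,0)$, in which job 1 is first or last. Relabeling gives six directions, and they span the space. As Lemma 3 will show, this prevents any split cut from removing $z$, although $x(N)=3/2<3$.

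We now turn to the general case, allowing the lengths in (4). Write $p(J)=\sum_{i\in J}p_i$.

**LEMMA 1.** *Suppose that (4) holds on a polytope $Q$ for the jobs in $J$, with integer forms $y_i$ in place of $x_i$ and an integer $k'$ in place of $k$. Let $l\in J$. Then on the split closure of $Q$, (4) holds for $J\setminus\{l\}$ with*

$$y_i-p_l\delta_{il}\quad\text{and}\quad k'-p_l$$

*in place of $x_i$ and $k$. If $p_l=1$, this is also true on the Chvátal closure.*

**PROOF.** We may assume $Q\ne\emptyset$, so that $p_l\le k'$. Let $s$ and $f$ be integer forms with $s\ge0$ and $s+k'f\ge p_l$ on $Q$. Then

$$s+p_l(f-1)\ge0\tag{5}$$

is a split cut. It follows from the first inequality if $f\ge1$, and from the second if $f\le0$. If $p_l=1$, a convex combination of the two inequalities gives $s+f\ge1/k'$, so (5) is a Chvátal cut.

Apply this to the following pairs, with $s_{ij}$ computed from $y$ and $k'$.

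| $s$ | $f$ | $s+k'f-p_l$ |
|---|---|---|
| $y_i$ | $\delta_{li}$ | $s_{il}+y_l$ |
| $k'-p_i-y_i$ | $\delta_{il}$ | $s_{li}+(k'-p_l-y_l)$ |
| $s_{ij}$ | $\delta_{li}+\delta_{jl}-\delta_{ji}$ | $s_{il}+s_{lj}$ |

The last column is nonnegative on $Q$. The three resulting cuts (5) are the new lower bound, upper bound and pair constraint. ∎

Next we construct points that survive many rounds. Fix $S\subseteq N$ and integers $\kappa$ and $T\ge0$ such that

**(a)** $|S|\ge T+2$, $\ \kappa<p(S)$ and $\kappa+p(N\setminus S)\le k$;

**(b)** any $T+1$ jobs of $S$ have total length at most $\kappa$, and any $T+2$ have total length at most $k$.

A *configuration* partitions $S$ into sequences $L,R,B_1,\dots,B_m$. The sequences $L$ and $R$ may be empty, and the *blocks* $B_a$ are nonempty. Its *cost* is $|S|-m$.

A configuration defines a point $z=(x,\delta)$ as follows. Each sequence runs in its given order without idle time. The sequence $L$ starts at 0, and $R$ ends at $\kappa$. Every block is centered in the interval $[p(L),\kappa-p(R)]$, whose length we call $\lambda$. The jobs outside $S$ run consecutively from time $\kappa$, in a fixed order.

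We set $\delta_{ij}=1/2$ if $i$ and $j$ lie in different blocks. All other $\delta_{ij}$ are 0 or 1, according to the order within sequences and the order $L$, blocks, $R$, $N\setminus S$. All coordinates of $z$ lie in $\frac12\mathbb Z$.

**LEMMA 2.** *Every configuration of cost at most $T$ gives a point of $P$.*

**PROOF.** The set $L\cup B_a\cup R$ has at most $|S|-(m-1)\le T+1$ jobs. By (b), $p(B_a)\le\lambda$. Hence $L,B_a,R,N\setminus S$ form a genuine schedule in $[0,k]$. This verifies all constraints except those for pairs in different blocks.

Let $i\in B_a$ and $j\in B_b$, with $a\ne b$. The two blocks have the same center and contain at most $T+2$ jobs. Therefore
$$s_{ij}\ge \tfrac12\bigl(k-p(B_a)-p(B_b)\bigr)\ge0.\qquad∎$$

**LEMMA 3.** *Every configuration of cost at most $T-r$ gives a point of the $r$th split closure of $P$.*

**PROOF.** We use induction on $r$, starting from Lemma 2. Let $z$ have cost at most $T-r-1$.

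Let $e_a$ be the direction that increases $x_i$ by 1 for all $i\in B_a$. Let $e_{ab}=-e_{ba}$ increase $\delta_{ij}$ by 1, and decrease $\delta_{ji}$ by 1, for all $i\in B_a$ and $j\in B_b$.

Joining $B_a$ and $B_b$ into one block, in the two possible orders, gives $z\pm v_{ab}$, where
$$2v_{ab}=p(B_b)e_a-p(B_a)e_b+e_{ab}.$$
Moving $B_a$ to the front of $R$, or to the end of $L$, gives $z\pm v_a$, where
$$2v_a=(\lambda-p(B_a))e_a+\sum_{b\ne a}\bigl(e_{ab}-p(B_a)e_b\bigr).$$
Each move raises the cost by one. By induction, $z$ and all these points lie in the $r$th closure. Moreover,
$$2v_a-\sum_{b\ne a}2v_{ab}=(\kappa-p(S))\,e_a,$$
and $\kappa\ne p(S)$. Thus the move directions span all the $e_a$ and $e_{ab}$. Since $z$ differs from an integer vector by a combination of the $e_a$ and $e_{ab}$, an integer form that is constant along every move is integral at $z$.

Let $f$ be an integer form. The point $z$ satisfies the disjunction "$f\le0$ or $f\ge1$" unless $f(z)=1/2$. In that case some move $v$ changes $f$. The values $f(z\pm v)$ lie in $\frac12\mathbb Z$, so one is at most 0 and the other at least 1. In either case $z$ survives the split. Hence $z$ lies in closure $r+1$. ∎

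Together, Lemmas 1 and 3 give exact results.

**THEOREM 1.** *Let $k\ge n$ and $|S|=h\ge2$ in (1)–(2). After $t$ rounds of Chvátal cuts, and also after $t$ rounds of split cuts, the minimum of $x(S)$ is*
$$\frac h2\min\{t,\,h-1\}.$$
*In particular, both inequalities (3) have Chvátal rank and split rank exactly $h-1$.*

**PROOF.** Let $t\le h-1$, $i\in S$ and $J\subseteq S\setminus\{i\}$ with $|J|=t$. Removing the jobs of $J$ one at a time by Lemma 1 shows that
$$x_i\ge\sum_{l\in J}\delta_{il}\tag{6}$$
holds on the $t$th Chvátal closure. Averaging over $J$ and summing over $i$ gives
$$x(S)\ge\frac{t}{h-1}\binom h2=\frac{ht}2.$$

For $t\le h-2$, conditions (a) and (b) hold with $T=t$ and $\kappa=t+1$. The configuration of cost 0 has $x_i=t/2$ for all $i\in S$. By Lemma 3 it lies in the $t$th split closure. For $t\ge h-1$, an integer solution attains $h(h-1)/2$. ∎

**THEOREM 2.** *The $t$th split closure of the scheduling model (4) is empty if and only if some set of at most $t+2$ jobs has total length greater than $k$. For unit lengths the same holds for the Chvátal closure, so exactly $k-1$ rounds are needed whenever $n>k$.*

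**PROOF.** Let $J$ be such a set. If $|J|=1$, then $P$ is empty. Otherwise use Lemma 1 to remove all but two jobs $i,j$ of $J$. The two resulting pair slacks sum to $k-p(J)<0$.

Suppose that there is no such set. If $p(N)\le k$, there is an integer solution. Otherwise $n\ge t+3$, and Lemma 3 applies with $S=N$, $\kappa=k$ and $T=t$. ∎

The $\delta$ part of a configuration is the average of two linear orders, obtained by listing the blocks forwards and backwards. Theorems 1 and 2 therefore remain true if every inequality of the linear ordering polytope is added to $P$ at the start.

We next consider two other linear methods.

**THEOREM 3.** *Let $k\ge n$ and $|S|=h\ge2$ in (1)–(2). After $t$ rounds of $q$-lattice cuts, the minimum of $x(S)$ is at most $qht$. Hence (3) needs at least $(h-1)/(2q)$ rounds.*

**PROOF.** We may assume $T:=2qt\le h-2$, since otherwise an integer solution suffices. Take $\kappa=T+1$, and use only configurations whose blocks are single jobs. We show that each round can be survived at an added cost of at most $2q$. Induction from Lemma 2 then places the configuration of cost 0, which has $x(S)=qht$, in the $t$th closure.

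Let $z$ be such a configuration, and let $U$ be the set of jobs in its blocks. For $B\subseteq U$, obtain $z^-$ by appending $B$ to $L$ in increasing order of index. Obtain $z^+$ by placing $B$ at the front of $R$ in decreasing order. Then $z=(z^++z^-)/2$.

Let $b\in\{0,1\}^U$ be the indicator of $B$. Modulo 2, the coordinates of $z^+-z^-$ are
$$(\lambda+1)b_i+(1+b_i)\sum_{l\in U}b_l\ \text{ for }x_i,\qquad b_i+b_j+b_ib_j\ \text{ for }\delta_{ij},$$
when $i,j\in U$, and the other coordinates vanish. So for integer forms $f_1,\dots,f_q$, each $2f_r(z^+)\bmod 2$ is a polynomial $\pi_r(b)$ of degree at most 2 over $\mathbb F_2$.

For $B=U$ the vector $z^+$ is integral, although infeasible, and so all $\pi_r$ vanish there. We now use the standard Chevalley–Warning product. The function $\prod_r(1+\pi_r)$ is not identically zero and has degree at most $2q$. It equals 1 at the indicator of a monomial of least degree in its multilinear expansion.

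This gives a set $B$ with $|B|\le2q$ and all $f_r(z^+)$ integral. Then $f_r(z^-)=2f_r(z)-f_r(z^+)$ is integral too, as required. ∎

**THEOREM 4.** *Let $k\ge n$ and $|S|=h\ge2$ in (1)–(2). At level $t$ of the Sherali–Adams hierarchy, the minimum of $x(S)$ is at most $ht/2$.*

**PROOF.** We may assume $t\le h-2$. Take $\tilde E=E$, with
$$x_i=\frac{(t+2)\rho_i}{h+1}-1,\qquad i\in S,$$
and with the other jobs fixed after $S$ at $h,\dots,n-1$. Then $E[x_i]=t/2$. For $i\in S$ and $j\notin S$ we have $s_{ij}\ge x_i$. Apart from these, all constraints hold pointwise except $x_i\ge0$ and $s_{ij}\ge0$ with $i,j\in S$. It suffices to check these last two.

Regard a product $\mu$ as a graph on $S$ with at most $t$ edges. Let $A$ be the union of the components containing the jobs in the constraint, and put $m=|A|$. The other components give a factor independent of the positions of $A$.

Condition on the order of $A$. Its $r$th job has expected value $(t+2)r/(m+1)-1$. For the constraint $x_i\ge0$ we have $m\le t+1$, so this is nonnegative.

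For $s_{ij}$ we have $m\le t+2$. If $i$ precedes $j$, the expected slack is at least
$$k-1-\frac{(t+2)(t+1)}{t+3}\ge\frac1{t+3}.$$
If $i$ follows $j$, it is nonnegative unless $m=t+2$ and the two jobs are adjacent in $A$. It then equals $-1/(t+3)$. But in that case $i$ and $j$ lie in different components, so exchanging them preserves $\mu$. This pairs each negative term with its own term of size at least $1/(t+3)$. Hence $E[\mu s_{ij}]\ge0$. ∎

## 5. Semidefinite Relaxations of the "*all_different*" Predicate

This section concerns (1)–(2). The letters $c$ and $C$ denote positive absolute constants, which we have not tried to optimize. We first limit the strength of the Lasserre hierarchy.

We use the following theorem of Coppersmith and Rivlin (1992). There are absolute constants $a,b>0$ such that a polynomial of degree at most $m\le M$, bounded in absolute value by 1 at $M+1$ consecutive integers, is bounded by $a\exp(bm^2/M)$ on the interval they span.

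**LEMMA 4.** *For integers $1\le m<H$ there is $\eta>0$ with $\eta/(1+\eta)\ge\exp(-Cm^2/H)$ such that*
$$\sum_{v=0}^H(v-\eta)W(v)\ge0$$
*for every polynomial $W$ of degree at most $m$ that is nonnegative at $0,\dots,H$.*

**PROOF.** First let $m^2\le H/64$. Put $\ell=H/(4m^2)\ge16$ and $M=\max_{[0,H]}|W|$. Markov's inequality $|W'|\le2m^2M/H$ shows that $|W|\ge M/2$ on a subinterval of length $\ell$. Hence $\sum_vW(v)\ge\ell M/4$.

The integers below $\ell/16$ contribute at most $\ell M/8$, which is at most half of this sum. We may therefore take $\eta=\ell/32$, and then $\eta/(1+\eta)\ge e^{-1/\eta}=\exp(-128m^2/H)$.

Now let $m^2>H/64$. Apply the Coppersmith–Rivlin theorem on $[1,H]$, and then Chebyshev's bound for growth outside an interval. This gives $W(0)\le K\sum_{v\ge1}W(v)$, where
$$K=a\exp\Bigl(\frac{bm^2}{H-1}+\frac{2m}{\sqrt{H-1}}\Bigr).$$
Take $\eta=1/(1+K)$. Then $\eta/(1+\eta)=1/(2+K)\ge\exp(-Cm^2/H)$. ∎

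**LEMMA 5.** *Let $|S|=h$ and $1\le t\le h/8$. There is $\theta$ with $0<\theta\le1-\exp(-Ct^2/h)$, depending only on $h$ and $t$, with the following property. If $k\ge n$, or if $S=N$ and $k-1\ge\theta(n-1)$, then Lasserre level $t$ contains a point with $x(S)=\theta h(h-1)/2$.*

**PROOF.** Take $\eta$ from Lemma 4 with $m=4t+1$ and $H=h-2$, and put $\theta=1/(1+\eta)$. Let $\tilde E=E$, with $x_i=\theta(\rho_i-1)$ on $S$ and any other jobs fixed after $S$ at $h,\dots,n-1$. All constraints hold pointwise, except possibly $s_{ij}\ge0$ when $i,j\in S$ and $\rho_i>\rho_j$.

Since $x$ is now affine in $\delta$, we may take $G$ to be a polynomial of degree at most $t$ in $\delta$. Put
$$W(v)=E\bigl[G^2\,\mathbf 1\{\rho_i-\rho_j=v+1\}\bigr],\qquad v=0,\dots,h-2.$$
A monomial of $G^2$, together with $i$ and $j$, involves $r\le4t+2$ jobs. Fix an order of these jobs in which $i$ comes $u\ge1$ places after $j$. The probability of that order together with $\rho_i-\rho_j=v+1$ is
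$$\frac{(h-r)!}{h!}\binom{v}{u-1}\binom{h-1-v}{r-u}.$$
Thus $W$ is a polynomial of degree at most $4t+1$. By Lemma 4,
$$E[G^2s_{ij}]\ge\sum_vW(v)\bigl(\theta(v+1)-1\bigr)=\theta\sum_v(v-\eta)W(v)\ge0.\qquad∎$$

For the converse we reduce a symmetric functional to a function of one variable. The chain expansion in the next proof is Potechin's.

**LEMMA 6.** *Let $\tilde E$ be a Lasserre functional of level $t\ge3D+1$ that is invariant under permutations of $S$. There is a function $\phi:\{1,\dots,h\}\to\mathbb R$ such that*
$$\tilde E[G]=E[G],\qquad \tilde E[x_iG]=E[\phi(\rho_i)G]$$
*for all $i\in S$ and all polynomials $G$ of degree at most $D$ in the $\delta$ variables of $S$.*

**PROOF.** Let $\nu$ be a monomial in $\delta$ of degree at most $t$ that contains a directed cycle of length $r$. Sum the slacks (2) around the cycle and multiply by $\nu^2$. This gives $-r\tilde E[\nu^2]\ge0$, so $\tilde E[\nu]=\tilde E[\nu^2]=0$. The bounds on $x_i$ then give $\tilde E[x_i\nu]=0$. Write $\equiv$ for equality modulo such monomials and the relations on $\delta$.

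For a sequence $\sigma=(i_1,\dots,i_r)$, let $\chi_\sigma=\prod_{a<r}\delta_{i_{a+1}i_a}$. If $i$ and $j$ occur in $\sigma$, one of $\chi_\sigma\delta_{ij}$ and $\chi_\sigma\delta_{ji}$ contains a cycle. So the one that disagrees with $\sigma$ is $\equiv0$, and the other is $\equiv\chi_\sigma$.

For a new job $l$, telescoping gives
$$1=\delta_{i_1l}+\delta_{li_r}+\sum_{a<r}\bigl(\delta_{i_{a+1}l}\delta_{li_a}-\delta_{li_{a+1}}\delta_{i_al}\bigr).$$
After multiplication by $\chi_\sigma$, the negative terms contain cycles. Hence $\chi_\sigma\equiv\sum\chi_{\sigma'}$, summed over all insertions $\sigma'$ of $l$ into $\sigma$.

Let $\mu$ be a monomial of degree at most $D$. Choose $A\subseteq S$ of size $m=\min\{h,2D+1\}$ containing $i$ and the jobs of $\mu$. The preceding relations give
$$\mu\equiv\sum_\sigma\mu(\sigma)\chi_\sigma,$$
summed over the orders $\sigma$ of $A$. All monomials used have degree at most $D+m\le t$.

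By symmetry and the case $\mu=1$, we have $\tilde E[\chi_\sigma]=1/m!$. Also $\tilde E[x_i\chi_\sigma]=\alpha_r/m!$, where $\alpha_r$ depends only on the position $r$ of $i$ in $\sigma$.

In a random order of $S$, the law of $\rho_i$ given $\sigma$ likewise depends only on $r$, and its least possible value is $r$. The $m$ equations $E[\phi(\rho_i)\mid\sigma]=\alpha_r$ are therefore triangular, and have a solution $\phi$. Both identities follow. ∎

For a polynomial $g$ with $g(0)\ne0$, define
$$\eta(g)=\frac{\sum_{v=0}^{h-1}v\,g(v)^2}{\sum_{v=0}^{h-1}g(v)^2}.$$

**LEMMA 7.** *Let $g$ have degree at most $d$, and let $t\ge6d+16$. For any $k$, every Lasserre functional of level $t$ satisfies*
$$\frac{h(h-1)}2-\tilde E[x(S)]\le\frac{\eta(g)}{1+\eta(g)}\cdot\frac{h(h+1)}2.$$

**PROOF.** Average $\tilde E$ over the permutations of $S$, and apply Lemma 6 with $D=2d+5$. Put $y=\phi+1$, so that $\tilde E[x(S)]=\sum_ay(a)-h$. Put $w(u)=g(u-1)^2$.

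If $G$ is a polynomial in the $\delta$ variables of $S$ of degree at most $d+2$, the conditions $\tilde E[(\delta_{ij}G)^2s_{ij}]\ge0$ and $\tilde E[G^2x_i]\ge0$ become
$$E\bigl[\delta_{ij}G^2\,(y(\rho_i)-y(\rho_j)-1)\bigr]\ge0,\qquad E\bigl[G^2\,(y(\rho_i)-1)\bigr]\ge0.\tag{7}$$

Define
$$\omega(a)=(h+1-a)\sum_{u=a}^hw(u)+\sum_{u=1}^h(u-h-1+a)_+\,w(u).$$
Set $\delta_{ii}=1$, so that $\rho_i=\sum_l\delta_{il}$ and $h+1-\rho_i=\sum_l\delta_{li}$, with sums over $S$. On every order,
$$(h+1-\rho_i)\,w(\rho_i-\rho_j)=\sum_l\delta_{li}\,w(\rho_i-\rho_j),$$
$$\omega(\rho_i)=\sum_{l,l'}\delta_{l'i}\delta_{li}\,w(\rho_l)+\sum_{l\ne l'}\delta_{il'}\delta_{l'l}\,w(h+1-\rho_l).$$
Each term on the right agrees on all orders with the square of a polynomial of degree at most $d+2$. So (7) gives
$$\sum_{a>b}(h+1-a)\,w(a-b)\bigl(y(a)-y(b)-1\bigr)\ge0,\qquad\sum_a\omega(a)\bigl(y(a)-1\bigr)\ge0,\tag{8}$$
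where $a$ and $b$ range over $1,\dots,h$.

Extend $y$ by zero to nonpositive arguments. For $1\le u\le h$, comparing coefficients of $y(a)$ shows that
$$u\sum_ay(a)=\sum_a(h+1-a)\bigl(y(a)-y(a-u)\bigr)+\sum_a(u-h-1+a)_+\,y(a).$$
Multiply by $w(u)$, sum over $u$, and apply (8):
$$\begin{aligned}\sum_uu\,w(u)\sum_ay(a)&=\sum_{a>b}(h+1-a)w(a-b)\bigl(y(a)-y(b)\bigr)+\sum_a\omega(a)y(a)\\&\ge\sum_{a>b}(h+1-a)w(a-b)+\sum_a\omega(a)\\&\ge\frac{h(h+1)}2\sum_uw(u).\end{aligned}$$
Since $\sum_uu\,w(u)=(1+\eta(g))\sum_uw(u)$, the result follows. ∎

**LEMMA 8.** *For each $d\ge1$ there is $g$ of degree at most $d$ with $\eta(g)\le414h/d^2$. If $d\ge13\sqrt h$, there is one with $\eta(g)\le\frac13\exp(-d^2/(338h))$.*

**PROOF.** For odd $J$, define
$$F(v)=\frac{\sin J\psi}{J\sin\psi},\qquad v=h\sin^2\psi,\quad 0\le\psi\le\pi/2.$$
This is a polynomial in $v$ of degree $(J-1)/2$, with $F(0)=1$. Put $\tau=h/J^2$. Then $F(v)^2\le\min\{1,\tau/v\}$ on $(0,h]$. For $v\le\tau$ we have $J\psi\le\pi/2$, and so $F(v)\ge2/\pi$.

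For the first claim, take $g=F^3$ with the largest odd $J$ that the degree allows. Then $J\ge d/3$. The denominator of $\eta(g)$ is at least $(2/\pi)^6\tau$. The numerator is at most
$$\sum_{v\le\tau}v+\tau^3\sum_{v>\tau}v^{-2}\le3\tau^2.$$
Thus $\eta(g)\le46\tau\le414h/d^2$.

For the second claim, put $\ell=\min\{h,\lfloor d^2/(169h)\rfloor\}$. Let $J$ be the least odd integer with $J\ge3\sqrt{h/\ell}$, so that $\tau\le\ell/9$. Take
$$g(v)=F(v)^{2\ell+4}\prod_{r=1}^{\ell}\Bigl(1-\frac vr\Bigr).$$
Its degree is $\ell+(\ell+2)(J-1)\le13\sqrt{h\ell}\le d$. It has $g(0)=1$ and vanishes at $1,\dots,\ell$. If $\ell=h$, then $\eta(g)=0$.

Otherwise, for integers $\ell<v<h$, the product has absolute value $\binom{v-1}\ell\le(ev/\ell)^\ell$. Hence $|g(v)|\le(e/9)^\ell(\ell/(9v))^2$, and
$$\eta(g)\le\frac{(e/9)^{2\ell}\ell^2}{2\cdot9^4}\le\frac{e^{-\ell}}3.$$
In this case $\ell\ge d^2/(338h)$, which completes the proof. ∎

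These lemmas determine the rate at which the hierarchy closes the gap.

**THEOREM 5.** *Let $k\ge n$ and $|S|=h\ge2$. Write the infimum of $x(S)$ at Lasserre level $t$ as $(1-\gamma_t)\,h(h-1)/2$. Then*
$$\gamma_t\le\exp(-ct^2/h)\quad\text{for }t\ge1,\qquad\qquad\gamma_t\ge\exp(-Ct^2/h)\quad\text{for }1\le t\le h/8.$$
*The first bound holds for all $k$ for which the relaxation is nonempty.*

**PROOF.** The second bound is Lemma 5. For the first, put $d=\lfloor(t-16)/6\rfloor$.

If $d\ge13\sqrt h$, Lemmas 7 and 8 give $\gamma_t\le3\eta(g)\le\exp(-d^2/(338h))$.

If $70\le d<13\sqrt h$, they give $1+\eta(g)\le600h/d^2$, and so
$$\gamma_t\le\Bigl(1-\frac{d^2}{600h}\Bigr)\frac{h+1}{h-1}\le\exp\Bigl(-\frac{d^2}{600h}+\frac4h\Bigr)\le\exp\Bigl(-\frac{d^2}{1200h}\Bigr).$$

In the remaining case $t<436$. Already at level 1,
$$\tilde E[x_i]\ge\tilde E[\delta_{ij}x_i]\ge\tilde E[\delta_{ij}(x_j+1)]\ge\tilde E[\delta_{ij}].$$
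Hence $\tilde E[x(S)]\ge h/2$ and $\gamma_t\le e^{-1/h}$. A small enough $c$ covers all three cases. ∎

**THEOREM 6.** *Let $n>k\ge2$. The least level at which the Lasserre relaxation of (1)–(2) is empty is*
$$\Theta\left(\sqrt{\,n\log\frac{n-1}{n-k}\,}\right),$$
*with absolute implied constants.*

**PROOF.** Put $\Lambda=n\log\frac{n-1}{n-k}$, so that $1\le\Lambda\le n^2$.

Suppose that level $t\ge1$ is nonempty. Apply the first bound of Theorem 5, with $S=N$, to a functional and to its reflection. Adding the two inequalities gives
$$k-1\ge\bigl(1-e^{-ct^2/n}\bigr)(n-1),$$
that is, $ct^2\le\Lambda$.

Conversely, we may assume $C\ge64$ in Lemma 5. If $t\ge1$ and $Ct^2\le\Lambda$, then $t\le n/8$ and $\theta\le(k-1)/(n-1)$. By that lemma, level $t$ is nonempty. Level 0 is $P$, which is nonempty because $k\ge2$. ∎

## 6. Conclusion and Further Work

The weakness of the ordering formulation disappears at a constant rate under Chvátal or split cuts. To close half the gap of a facet on $h$ variables they need about $h/2$ rounds, and the Sherali–Adams hierarchy needs at least as many levels. The Lasserre hierarchy needs only $\Theta(\sqrt h)$ levels, although it too needs more than $h/8$ to obtain the facet exactly.

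These results concern the predicate in isolation, with big-M constant $k$. They count rounds and levels, and do not measure running time. Questions that remain are (i) the rank of the full convex hull in the $(x,\delta)$ variables, (ii) the best dependence on $q$ in Theorem 3, and (iii) the corresponding ranks for several overlapping *all_different* predicates.

## References

Applegate, D., W. Cook. 1991. A computational study of the job-shop scheduling problem. *ORSA J. Computing* **3** 149–156.

Balas, E. 1985. On the facial structure of scheduling polyhedra. *Mathematical Programming Study* **24** 179–218.

Buhrman, H., R. Cleve, R. de Wolf, C. Zalka. 1999. Bounds for small-error and zero-error quantum algorithms. *Proc. 40th FOCS*. arXiv:cs/9904019.

Burke, E.K., J. Mareček, A.J. Parkes, H. Rudová. 2010. A supernodal formulation of vertex colouring with applications in course timetabling. *Annals of Operations Research* **179** 105–130.

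Chvátal, V., W. Cook, M. Hartmann. 1989. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and Its Applications* **114/115** 455–499.

Cook, W., R. Kannan, A. Schrijver. 1990. Chvátal closures for mixed integer programming problems. *Mathematical Programming* **47** 155–174.

Coppersmith, D., T.J. Rivlin. 1992. The growth of polynomials bounded at equally spaced points. *SIAM J. Mathematical Analysis* **23** 970–983.

Cornuéjols, G., Y. Li. 2002. On the rank of mixed 0,1 polyhedra. *Mathematical Programming* **91** 391–397.

Dash, S., Y. Dubey. 2021. On polytopes with linear rank with respect to generalizations of the split closure. arXiv:2110.04344.

Dash, S., O. Günlük, D.A. Morán R. 2020. Lattice closures of polyhedra. *Mathematical Programming* **181** 119–147.

Dyer, M.E., L.A. Wolsey. 1990. Formulating the single machine sequencing problem with release dates as a mixed integer program. *Discrete Applied Mathematics* **26** 255–270.

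Kurpisz, A., S. Leppänen, M. Mastrolilli. 2015. A Lasserre lower bound for the min-sum single machine scheduling problem. arXiv:1511.08644.

Lasserre, J.B. 2001. Global optimization with polynomials and the problem of moments. *SIAM J. Optimization* **11** 796–817.

Liebchen, C., E. Swarat. 2008. The second Chvátal closure can yield better railway timetables. *Proc. ATMOS 2008*.

Lindner, N., B. Masing. 2023. On the split closure of the periodic timetabling polytope. arXiv:2306.02746.

Manne, A.S. 1960. On the job-shop scheduling problem. *Operations Research* **8** 219–223.

Potechin, A. 2020. Sum of squares bounds for the ordering principle. arXiv:1812.01163.

Queyranne, M. 1993. Structure of a simple scheduling polyhedron. *Mathematical Programming* **58** 263–285.

Sherali, H.D., W.P. Adams. 1994. A hierarchy of relaxations and convex hull characterizations for mixed-integer zero-one programming problems. *Discrete Applied Mathematics* **52** 83–106.

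Williams, H.P., H. Yan. 2001. Representations of the *all_different* predicate of constraint satisfaction in integer programming. *INFORMS J. Computing* **13** 96–103.
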